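# A Short Proof of the Overshooting Theorems for Polynomials with Real Zeros

Claude

*Autonomous unpublished manuscript*

**1. INTRODUCTION.** Newton's method for a polynomial $p$ replaces a point $x$ with $x-p(x)/p'(x)$. If all the zeros of $p$ are real and $x$ lies to their left, this step never passes the smallest zero, but it may fall far short of it. One would therefore like to lengthen the step while keeping control of where it lands.

Melman and Gragg [7, Theorem 1] obtained such control. Suppose that the two smallest distinct zeros are $\xi_1<\xi_2$, with multiplicities $q_1$ and $q_2$, and let $0<\theta\le 1/2$. They showed that the Newton step from $x<\xi_1$ can be multiplied by

$$
K(\theta)=(1-\theta)q_1+\theta q_2+2\sqrt{q_1q_2\theta(1-\theta)}=\Big(\sqrt{(1-\theta)q_1}+\sqrt{\theta q_2}\Big)^2
$$

without passing $(1-\theta)\xi_1+\theta\xi_2$. We regard this as the main theorem of their paper. Their Theorems 2–4 are its counterparts for four other methods.

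Their proof treats the zeros as variables in a constrained minimization problem. It solves the Lagrange conditions, which send all but two variables to infinity, argues that the solution is the global minimum, evaluates that minimum, and finishes with a rearrangement inequality. We replace all of this with one application of the two-term Cauchy–Schwarz inequality to the actual zeros. The restriction $\theta\le1/2$ turns out to be unnecessary. We also prove the three companion theorems, two of which are stated in [7] without proof.

Section 2 fixes the notation and section 3 recalls the methods. Section 4 contains the proofs, beginning with that of the main theorem, which uses only (1) and (2) below.

**2. PRELIMINARIES.** Throughout, $p$ is a polynomial of degree $n\ge2$ with only real zeros. Its distinct zeros are $\xi_1<\dots<\xi_s$, with multiplicities $q_1,\dots,q_s$. The same zeros, repeated according to multiplicity, are $z_1\le\dots\le z_n$, and

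$$
\mu_k=\frac{z_1+\dots+z_k}{k}\qquad(1\le k\le n).
$$

Following [7], we write

$$
\alpha_x=\sum_{j=1}^n(x-z_j),\qquad
\beta_x=\sum_{j=1}^n\frac1{x-z_j}=\frac{p'(x)}{p(x)},\qquad
\gamma_x=\sum_{j=1}^n\frac1{(x-z_j)^2}=-\frac{d\beta_x}{dx}.
$$

For $x<\xi_1$ the distances $d_j=\xi_j-x$ are positive, and

$$
-\beta_x=\sum_{j=1}^s\frac{q_j}{d_j},\qquad \gamma_x=\sum_{j=1}^s\frac{q_j}{d_j^2}. \tag{1}
$$

Our tools are the Cauchy–Schwarz and Hölder inequalities. For $u_j,v_j\ge0$ they read

$$
\Big(\sum u_j\Big)\Big(\sum v_j\Big)\ge\Big(\sum\sqrt{u_jv_j}\Big)^2, \tag{2}
$$

$$
\Big(\sum u_j\Big)^2\Big(\sum v_j\Big)\ge\Big(\sum (u_j^2v_j)^{1/3}\Big)^3. \tag{3}
$$

A special case of (2) is the inequality between the arithmetic and harmonic means of $r$ positive numbers:

$$
\Big(\sum_{j=1}^r t_j\Big)\Big(\sum_{j=1}^r\frac1{t_j}\Big)\ge r^2. \tag{4}
$$

**3. ZEROFINDERS.** Let $x<y<\xi_1$. Three of the five methods are written with an integer parameter $k$, where $1\le k\le n$. The value $k=1$ gives the ordinary step, and $k=2$ gives the lengthened step of [7]. The proofs in section 4 show that all radicands are nonnegative and all denominators nonzero.

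**Newton's and Ostrowski's methods.** These send $x$ to $x-1/\beta_x$ and $x+1/\sqrt{\gamma_x}$, respectively.

**Improved Newton method.** This method, introduced in [7], sends $x$ to

$$
I_k(x)=x-\frac{2\alpha_x\beta_x}{\alpha_x\beta_x-n(n-2k)+\sqrt{(\alpha_x\beta_x-n^2)(\alpha_x\beta_x-(n-2k)^2)}}\cdot\frac{k}{\beta_x}.
$$

**Laguerre's method.** Here the new point is

$$
L_k(x)=x+\frac{nk}{-k\beta_x+\sqrt{k(n-k)(n\gamma_x-\beta_x^2)}}.
$$

**Discrete Laguerre method.** This is the quasi-Laguerre iteration of [1] and [10]. With $h=y-x$, $\Delta\beta=\beta_y-\beta_x$, and $S=\beta_x\beta_y+n\Delta\beta/h$, the new point is

$$
Q_k(x,y)=\frac{x+y}{2}+\frac{nk-\frac{h^2}{4}\big(k\frac{\Delta\beta}{h}+S\big)}{-\frac k2(\beta_x+\beta_y)+\sqrt{S\big(\frac{h^2}{4}S-k(n-k)\big)}}.
$$

**4. OVERSHOOTING THEOREMS.** The classical result of this kind says that a double Newton step from $x<\xi_1$ does not pass the smallest zero of $p'$ [8, sec. 5.5]. Melman extended it to longer steps and multiple zeros in [5], and to fractional steps in [6]. For the bounds by means of zeros considered here, the only earlier proof of Theorem 1 that we know is the one in [7], although we have not been able to consult [5] and [6] in full. We number the theorems as in [7].

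**Theorem 1 (Newton's Method).** *If $p$ has only real zeros, at least two of them distinct, then for $x<\xi_1$ and $0\le\theta\le1$,*

$$
x-\Big((1-\theta)q_1+\theta q_2+2\sqrt{q_1q_2\theta(1-\theta)}\Big)\frac1{\beta_x}\le(1-\theta)\xi_1+\theta\xi_2 .
$$

**Proof.** By (1) and (2),

$$
\big((1-\theta)d_1+\theta d_2\big)(-\beta_x)\ \ge\ \big((1-\theta)d_1+\theta d_2\big)\Big(\frac{q_1}{d_1}+\frac{q_2}{d_2}\Big)\ \ge\ K(\theta). \tag{5}
$$

Divide by $-\beta_x>0$ and add $x$. $\square$

Even the appeal to (2) can be dropped, since the last two members of (5) differ by

$$
\frac{\big(d_1\sqrt{(1-\theta)q_2}-d_2\sqrt{\theta q_1}\big)^2}{d_1d_2}.
$$

This also identifies the best possible factor. Put $\theta_*=q_2/(q_1+q_2)$. If $0<\theta<\theta_*$, equality holds throughout (5) when $s=2$ and $d_1=\sqrt{q_1/(1-\theta)}<d_2=\sqrt{q_2/\theta}$. If $\theta\ge\theta_*$, the factor $K(\theta_*)=q_1+q_2$ is admissible, because $(1-\theta)\xi_1+\theta\xi_2$ increases with $\theta$. Taking $s=2$ and $d_2\to d_1$ shows that no larger factor is admissible. Thus, for $0<\theta\le1$, the best factor depending only on $q_1$, $q_2$, and $\theta$ is $K(\min\{\theta,\theta_*\})$.

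**Remark.** Keeping every term of (1) gives, for arbitrary $w_j\ge0$,

$$
\Big(\sum_{j=1}^s w_jd_j\Big)(-\beta_x)\ge\Big(\sum_{j=1}^s\sqrt{w_jq_j}\Big)^2, \tag{6}
$$

and this yields the classical double-step theorem as well. Let $\eta$ be the smallest zero of $p'$. The claim is that $(\eta-x)(-\beta_x)\ge2$. If $q_1\ge2$, then $\eta=\xi_1$ and the claim follows from (1). Otherwise $\xi_1<\eta<\xi_2$ and $\beta_\eta=0$, so that

$$
P:=\frac{q_1}{\eta-\xi_1}=\sum_{j\ge2}\frac{q_j}{\xi_j-\eta}.
$$

Choose $w_j=q_j/(\xi_j-\eta)^2$. Then $\sum w_jd_j=(\eta-x)\sum w_j$ and $\sum\sqrt{w_jq_j}=2P$, while $\sum w_j\le\sum w_jq_j\le 2P^2$. The claim now follows from (6).

For Ostrowski's method we use Hölder's inequality in place of Cauchy–Schwarz.

**Theorem 2 (Ostrowski's Method).** *Suppose that $p$ has only real zeros, at least two of them distinct. Let $x<\xi_1$ and $0\le\theta\le1$, and put $a=((1-\theta)^2q_1)^{1/3}$ and $b=(\theta^2q_2)^{1/3}$. Then*

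$$
x+\frac{(a+b)^{3/2}}{\sqrt{\gamma_x}}\le(1-\theta)\xi_1+\theta\xi_2 .
$$

**Proof.** By (1) and (3),

$$
\big((1-\theta)d_1+\theta d_2\big)^2\gamma_x\ \ge\ \big((1-\theta)d_1+\theta d_2\big)^2\Big(\frac{q_1}{d_1^2}+\frac{q_2}{d_2^2}\Big)\ \ge\ (a+b)^3 .
$$

Divide by $\gamma_x$, take square roots, and add $x$. $\square$

To compare with [7], write $(a+b)^{3/2}=\sqrt{a^3+a^2b}+\sqrt{b^3+ab^2}$, which is

$$
\sqrt{(1-\theta)^2q_1+\big(\theta(1-\theta)^2q_1\sqrt{q_2}\big)^{2/3}}+\sqrt{\theta^2q_2+\big((1-\theta)\theta^2q_2\sqrt{q_1}\big)^{2/3}}.
$$

The three remaining methods are covered by a single lemma. Its idea is to set some of the numbers aside and apply Cauchy–Schwarz to the rest, as in the familiar proof of the Laguerre–Samuelson inequality. Corresponding bounds for partial means in terms of the mean and variance appear in [4] and [9]. The extremal problem behind the lemma belongs to a class solved in [3], and we claim no novelty for the lemma itself.

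**Lemma.** *Let $t_1,\dots,t_n>0$ and $1\le k\le n$. Put $m=(t_1+\dots+t_k)/k$, $A=\sum_{j=1}^n t_j$, $B=\sum_{j=1}^n 1/t_j$, and*

$$
E=AB-n(n-2k),\qquad D=E^2-4k^2AB=(AB-n^2)\big(AB-(n-2k)^2\big).
$$

*Then $D\ge0$, $E>\sqrt D$, and*

$$
\frac{2kA}{E+\sqrt D}\le m\le\frac{E+\sqrt D}{2kB}. \tag{7}
$$

**Proof.** By (4), $\sum_{j\le k}1/t_j\ge k/m$. Applying (4) to the other $n-k$ numbers, with empty sums equal to zero, gives

$$
(n-k)^2\le\Big(\sum_{j>k}t_j\Big)\Big(\sum_{j>k}\frac1{t_j}\Big)\le(A-km)\Big(B-\frac km\Big).
$$

After multiplication by $m$, this becomes

$$
F(m):=kBm^2-Em+kA\le0 .
$$

Hence $F$ has real zeros $(E\pm\sqrt D)/(2kB)$, and $m$ lies between them. Their product is $A/B>0$ and the larger is at least $m>0$. Both are therefore positive, and the smaller equals $2kA/(E+\sqrt D)$. $\square$

**Theorem 3 (Improved Newton Method).** *If $p$ has only real zeros, $x<\xi_1$, and $1\le k\le n$, then $I_k(x)\le\mu_k$.*

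**Proof.** Take $t_j=z_j-x$. Then $A=-\alpha_x$, $B=-\beta_x$, and $m=\mu_k-x$, so the assertion is the left half of (7). $\square$

The right half of (7) handles both Laguerre methods.

**Theorem 4 (Laguerre and Discrete Laguerre Methods).** *If $p$ has only real zeros, $x<y<\xi_1$, and $1\le k\le n$, then $Q_k(x,y)\le\mu_k$ and $L_k(x)\le\mu_k$.*

**Proof.** Take $t_j=(z_j-x)/(z_j-y)$. Since $t_j=1+h/(z_j-y)$ and $1/t_j=1-h/(z_j-x)$, we have

$$
A=n-h\beta_y,\qquad B=n+h\beta_x,\qquad AB=n^2-h^2S,
$$

and consequently

$$
E=2nk-h^2S,\qquad D=4h^2S\Big(\frac{h^2}{4}S-k(n-k)\Big).
$$

Let $M$ be the upper bound in (7). By (4), $M\ge m\ge1+h/(\mu_k-y)>1$, so

$$
\mu_k\ge y+\frac h{M-1}=\frac{x+y}2+\frac h2\cdot\frac{M+1}{M-1}. \tag{8}
$$

It remains to recognize the right-hand side. Adding the numerators and the denominators of two equal fractions gives

$$
M=\frac{E+\sqrt D}{2kB}=\frac{2kA}{E-\sqrt D}=\frac{2kA+E+\sqrt D}{2kB+E-\sqrt D},
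$$

whence

$$
\frac{M+1}{M-1}=\frac{k(A+B)+E}{k(A-B)+\sqrt D}=\frac{4nk-kh\Delta\beta-h^2S}{-kh(\beta_x+\beta_y)+\sqrt D}.
$$

Inserting the value of $D$ shows that the right-hand side of (8) is $Q_k(x,y)$.

Now let $y$ decrease to $x$. Then $\Delta\beta/h\to-\gamma_x$ and $S\to\beta_x^2-n\gamma_x$, while the denominator in $Q_k$ tends to a limit that is at least $-k\beta_x>0$. Thus $Q_k(x,y)\to L_k(x)$, and the second inequality follows. $\square$

Theorems 3 and 4 of [7] are the case $k=2$ with simple zeros, in which $\mu_2=(\xi_1+\xi_2)/2$. The case $k=1$ says that the ordinary steps do not pass $\xi_1$.

**Remark.** Equality holds in Theorems 3 and 4 when $s=2$ and $q_1=k$. In that case every use of (4) is an equality, so $F(m)=0$. Moreover,

$$
F(A/n)=A(n-k)(1-AB/n^2)\le0,
$$

so $A/n$ lies between the zeros of $F$. In Theorem 3 we have $m<A/n$, and $m$ is the smaller zero. In Theorem 4 we have $m>A/n$, and $m$ is the larger one. Thus $I_k$, $L_k$, and $Q_k$ are the steps adapted to a smallest zero of multiplicity $k$.

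**Remark on the statements in [7].** In the copy of [7] available to us, the display in Theorem 2 and the discrete Laguerre displays are typographically corrupted. We have read Theorem 2 in the form that agrees with the special case printed after it. We have read the discrete Laguerre bound according to the remark following Theorem 4 there, which identifies it as the regular step for a double zero.

**5. CONCLUSION.** For a polynomial with only real zeros and a starting point to their left, the overshooting theorem of Melman and Gragg for Newton's method follows directly from the two-term Cauchy–Schwarz inequality. The theorem for Ostrowski's method follows in the same way from Hölder's inequality (both inequalities can be found in [2, chap. 2]). The improved Newton and discrete Laguerre bounds come from the two zeros of one quadratic, and Laguerre's bound is a limiting case. These last three bounds hold for the mean of any number of smallest zeros, whether or not the zeros are simple.

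**REFERENCES**

1. Q. Du, M. Jin, T. Y. Li, and Z. Zeng, The quasi-Laguerre iteration, *Math. Comp.* **66** (1997) 345–361.
2. G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, Cambridge, 1952.
3. A. Kovačec, J. K. Merikoski, O. Pikhurko, and A. Virtanen, Optimizers for sub-sums subject to a sum- and a Schur-convex constraint with applications to estimation of eigenvalues, *Math. Inequal. Appl.* **6** (2003) 745–763.
4. C. L. Mallows and D. Richter, Inequalities of Chebyshev type involving conditional expectations, *Ann. Math. Statist.* **40** (1969) 1922–1932.
5. A. Melman, Some properties of Newton's method for polynomials with all real zeros, *Taiwanese J. Math.* **12** (2008) 2315–2325.
6. A. Melman, Fractional double Newton step properties for polynomials with all real zeros, *Mat. Vesnik* **62** (2010) 1–9.
7. A. Melman and B. Gragg, An optimization framework for polynomial zerofinders, *Amer. Math. Monthly* **113** (2006) 794–804.
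8. J. Stoer and R. Bulirsch, *Introduction to Numerical Analysis*, Springer-Verlag, New York, 1980.
9. H. Wolkowicz and G. P. H. Styan, Bounds for eigenvalues using traces, *Linear Algebra Appl.* **29** (1980) 471–506.
10. X. Zou, Analysis of the quasi-Laguerre method, *Numer. Math.* **82** (1999) 491–519.
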